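# The matrix–vector complexity of structured group-penalized regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares with a Euclidean penalty on each of $G$ groups reduces to a strongly convex problem once one scalar per group, the root of its norm equation, is known. We determine the cost of not knowing these roots. Let $\kappa\ge1$ bound the ratio of the largest eigenvalue of the Gram matrix to the smallest root. We give a deterministic method that reaches relative accuracy $\varepsilon$ with $O\{G+\sqrt\kappa\log(1/\varepsilon)\}$ products with the Gram matrix. The second term is the cost when the roots are known, so the extra cost per root is bounded independently of the accuracy. The design may be singular, the groups may have any size, and an additional convex penalty may couple them. Matching lower bounds show that the optimal worst-case cost of a deterministic method has order $\min\{G,\sqrt{\kappa/\varepsilon}\}+\sqrt\kappa\log(1/\varepsilon)$. We also bound the cost of reaching a regularization-scaled Karush–Kuhn–Tucker (KKT) tolerance without knowledge of $\kappa$.

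## 1. Introduction

Penalizing the Euclidean norm of each of $G$ groups of coefficients makes a regression select whole groups (Yuan and Lin, 2006). A second convex penalty can add sparsity or fusion (Simon et al., 2013; Beer et al., 2019). We study how many products with the Gram matrix, or equivalently how many gradients of the squared loss, are needed to compute such an estimator.

The Euclidean penalty acts as a ridge penalty with an unknown parameter. For a single block, Foygel and Drton (2010) find this parameter by a scalar search. Yu and Jin (2026) characterize it as the root of a norm equation under a general positively homogeneous within-group penalty. They evaluate the equation through strongly convex inner problems, solved only as accurately as the search requires, but do not bound the total cost. Their formulation suggests a benchmark. If the roots of all groups at the final fit were known, the whole regression would be one inner problem with some condition number $\kappa$, and $O\{\sqrt\kappa\log(1/\varepsilon)\}$ products would solve it to relative accuracy $\varepsilon$. How much more does it cost not to know the roots?

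Direct methods have weaker or conditional guarantees. FISTA uses $O(\sqrt{\kappa/\varepsilon})$ products (Beck and Teboulle, 2009). Error bounds give linear convergence, but with constants that are not controlled by $\kappa$ (Tseng, 2010; Zhou and So, 2017). Restricted curvature gives linear convergence up to statistical precision (Agarwal et al., 2012). For one group and no second penalty, a Krylov subspace serves all ridge parameters at once, as in trust-region problems (Carmon and Duchi, 2018). This shift invariance is lost with several groups or a second penalty.

Nested methods multiply the inner cost by $G$. A cutting-plane search around an accelerated inner solver costs $G\sqrt\kappa$ times logarithmic factors (Xu, 2020; Gladin et al., 2021); see Fomin and Gasnikov (2026) on avoiding accurate inner solves. The closest result is that of Zhang and Lan (2022), who solve smoothly constrained problems in almost as few iterations as if the multipliers were known. Their method applies to the dual of a block-separable group problem. Each iteration then requires the gradients of all $G$ constraints, which takes $G$ products.

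We show that the additional cost is $O(G)$, independently of both $\kappa$ and $\varepsilon$. Together with FISTA, this bound is optimal among deterministic methods, up to an absolute constant, for every $G$, every $\kappa$ and every $\varepsilon$ below an absolute constant. To our knowledge, no earlier bound at this generality has a coefficient of $\log(1/\varepsilon)$ that is free of $G$.

The group penalty is curved except along one direction per group. These directions are unknown and their estimates keep changing, so the curvature of the loss along them might need to be relearned at every accuracy level. We regularize the reciprocal roots so that the total relearning is $O(G)$. The method uses several established tools:

- the variational form of the norm (Bach et al., 2012);
- accelerated estimate sequences (Nesterov, 2004; Tseng, 2010);
- the square-root regularizer familiar from bandit problems (Audibert and Bubeck, 2009);
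- learning a matrix from rejected steps (Jiang and Mokhtari, 2023; Karmarkar et al., 2025), here by the classical symmetric rank-one update.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|d\|_H^2=d^\top Hd$ for $H\succeq0$. A subscript $j$ on a vector in $\mathbb R^p$ selects group $j$, and $\mathbf 1$ is a vector of ones. Constants in $O(\cdot)$ and $\asymp$ are absolute.

## 2. The cost of unknown roots

### 2.1 The regression problem and its norm equations

For $X\in\mathbb R^{n\times p}$, $y\ne0$ and $\tau_j>0$, consider

$$
F(\beta)=f(\beta)+R(\beta)+\sum_{j=1}^G\tau_j\|\beta_j\|,
\qquad f(\beta)=\frac{\|y-X\beta\|^2}{2n},
\tag{1}
$$

where the groups partition the coefficients. Write $M=X^\top X/n$, $z=X^\top y/n$ and $F^*=\min F$.

Let $\widehat\beta$ be a minimizer. The root of the norm equation of group $j$ at this fit is $a_j^*=\tau_j/\|\widehat\beta_j\|$, with $a_j^*=\infty$ for an inactive group. By the KKT conditions, $\widehat\beta$ also minimizes the inner objective

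$$
f(\beta)+R(\beta)+\frac12\sum_{j=1}^Ga_j^*\|\beta_j\|^2,
\tag{2}
$$

where an infinite parameter forces $\beta_j=0$.

**Assumption 1.** The function $R:\mathbb R^p\to[0,\infty)$ is convex and $R(0)=0$. For some $0<a\le L$, we have $M\preceq LI$, and some minimizer satisfies $a_j^*\ge a$ for every $j$.

Put $\kappa=L/a$. Since $\tau_j\|\widehat\beta_j\|\le F(0)$, the condition on the roots always holds with

$$
\kappa=\kappa_0:=\max\{1,\;LF(0)/\min\nolimits_j\tau_j^2\}.
$$

It therefore places no restriction on the design. We assume neither uniqueness of $\widehat\beta$ nor separability or homogeneity of $R$. In particular, fusion across groups is allowed.

A method is given the groups, $z$, $F(0)$, $R$, the $\tau_j$, $L$ and $a$. It learns about $M$ only through products $d\mapsto Md$, and we count these products. All other computation is exact and is not counted.

### 2.2 Upper and lower bounds

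**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$, the method of Section 3 returns $\beta$ with $F(\beta)-F^*\le\varepsilon F(0)$ using*

$$
O\{G+\sqrt\kappa\,\log(1/\varepsilon)\}
$$

*products with $M$.*

For $G=1$, the theorem says that a block update, including the entire scalar search, has the same order of cost as one inner problem at the root. For general $G$, the whole regression costs one solve of (2) and $O(1)$ further products per group.

Let $\mathcal N(G,\kappa,\varepsilon)$ be the least number of products with which a deterministic method guarantees this accuracy under Assumption 1, for all sample sizes and group sizes.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that, for all $G\ge1$, $\kappa\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\mathcal N(G,\kappa,\varepsilon)\asymp
\min\{G,\sqrt{\kappa/\varepsilon}\}+\sqrt\kappa\,\log(1/\varepsilon).
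$$

*The lower bound holds for the ordinary group lasso, $R=0$.*

Thus FISTA has the optimal order up to about $G$ products. Beyond that point, the optimal rate is that of ridge regression with known parameters. The proofs are in Supplementary Sections S2.3 and S3.

### 2.3 Stopping based on a KKT bound

Yu and Jin (2026, Theorem 4 and its proof) obtain the usual estimation and prediction rates for any fit with a sufficiently small subgradient, under their penalty, score and restricted-eigenvalue conditions. A sufficient form of their requirement is

$$
g\in\partial F(\beta),\qquad \max_j\|g_j\|/\tau_j\le\xi,
\tag{3}
$$

for a tolerance fraction $\xi$. They leave open how long it takes to reach such a fit. For the present method we have the following bound.

**Corollary 1.** *Suppose that Assumption 1 holds and $0<\xi\le1$. A deterministic method that is not given $a$ finds $\beta$ and $g$ satisfying (3) using $O\{G+\sqrt\kappa\log(2\kappa_0/\xi)\}$ products.*

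The proof is in Supplementary Section S2.4.

## 3. A joint method for coefficients and roots

### 3.1 The lifted objective

Write the ridge parameters as $a/\rho_j$, and let $w=(\beta,\rho)$ range over $\mathcal W=\mathbb R^p\times(0,1]^G$. Functions of $\beta$ are also regarded as functions of $w$. For $\nu\ge0$, define

$$
\begin{gathered}
\phi_\nu(w)=\sum_j\Bigl\{\frac{a\|\beta_j\|^2}{2\rho_j}-\nu\sqrt{\rho_j}\Bigr\},\\
\Omega_\nu(w)=R(\beta)+\sum_j\frac{\tau_j^2\rho_j}{2a}+\phi_\nu(w),
\qquad \Phi_\nu=f+\Omega_\nu .
\end{gathered}
$$

These functions are convex. The arithmetic–geometric mean inequality gives $\Phi_0(w)\ge F(\beta)$. Taking $\beta=\widehat\beta$ and $\rho_j\to a/a_j^*$ shows that $\inf\Phi_0=F^*$.

For $u\in\mathbb R^p$ and $s\in(0,1]^G$, put

$$
B(w,u)=\sum_j\frac{\|a\beta_j-\rho_ju_j\|^2}{2a\rho_j},
\qquad
D(w,s)=\sum_j\frac{(\sqrt{\rho_j}-s_j)^2}{2s_j}.
$$

Both are convex in their second argument. For $v=(\beta',\rho')$, let $u(v)_j=a\beta_j'/\rho_j'$ and $s(v)_j=\sqrt{\rho_j'}$. Direct differentiation gives

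$$
\phi_\nu(w)-\phi_\nu(v)-\nabla\phi_\nu(v)^\top(w-v)
=B\{w,u(v)\}+\nu D\{w,s(v)\}.
\tag{4}
$$

We also use a linear map $T_u$, scaled deviations $\chi_j$, and a one-sided Huber function:

$$
(T_uw)_j=\beta_j-\frac{\rho_ju_j}{a},\qquad
\chi_j(w)=\frac{\rho_j-s_j^2}{s_j},\qquad
h(t)=\begin{cases}t^2/2,&t\le1,\\ t-1/2,&t\ge1.\end{cases}
$$

**Lemma 1.** *There is a fixed $\widehat u\in\mathbb R^p$ such that, for all $w,u,u',s$:*

*(i) $a\|T_uw\|^2\le2B(w,u)$ and $\sum_jh\{\chi_j(w)\}\le9D(w,s)$;*

*(ii) $\sum_j\rho_j\|u_j-u_j'\|^2\le4a\{B(w,u)+B(w,u')\}$;*

*(iii) $B(w,\widehat u)\le\Phi_0(w)-F^*$.*

The vectors $\widehat u_j$ are the unknown directions along which the group penalty supplies no curvature. The proof is in Supplementary Section S1.1.

### 3.2 One stage of the method

A stage receives a weight $\nu>0$, a centre $c\in\mathbb R^p$, anchors $u$ and $s$, and a matrix $H$ with $0\preceq H\preceq M$. It maintains a set $J$ of groups, a number $A\ge0$ and an affine function $\ell\le Af$. Their current values define

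$$
\begin{aligned}
P(w)&=B(w,u)+\nu D(w,s)\\
&\quad+7\Bigl[\tfrac12\|\beta-c\|_H^2+\tfrac L2\|T_uw\|^2
+\kappa\nu\sum_j(1+1_{j\in J})\,h\{\chi_j(w)\}\Bigr],\\
\Psi(w)&=P(w)+\ell(w)+A\,\Omega_\nu(w).
\end{aligned}
$$

For a displacement $\delta=(d,r)\in\mathbb R^p\times\mathbb R^G$, let

$$
Q(\delta)=\|d\|_H^2+L\|T_u\delta\|^2+\kappa\nu\sum_{j\notin J}r_j^2/s_j^2 .
$$

**Algorithm 1 (one stage).** Set $A=0$, $\ell=0$, $J=\varnothing$ and $x=(0,\mathbf 1)$. While $A<2048\kappa$, make the following trial.

1. Let $v$ minimize $\Psi$ over $\mathcal W$. If $\chi_j(v)\ge1$ for some $j\notin J$, add one such $j$ to $J$ and repeat this step.
2. Let $\bar\alpha>0$ solve $\bar\alpha^2=A+\bar\alpha$. For $0<\alpha\le\bar\alpha$, let $\ell_\alpha$ be the tangent of $f$ at $(Ax+\alpha v)/(A+\alpha)$, and let $v_\alpha$ minimize $\Psi+\alpha(\ell_\alpha+\Omega_\nu)$. Take $\alpha=\bar\alpha$ if $\chi_j(v_{\bar\alpha})\le1$ for all $j\notin J$. Otherwise take any $\alpha$ with $\max_{j\notin J}\chi_j(v_\alpha)=1$.
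3. Write $\delta=v_\alpha-v=(d,r)$. If $\|d\|_M^2>7Q(\delta)$, *reject* the trial and set
$$
H\leftarrow H+\frac{(M-H)dd^\top(M-H)}{d^\top(M-H)d}.
$$
4. Otherwise *accept* it, and set $x\leftarrow(Ax+\alpha v_\alpha)/(A+\alpha)$, $\ell\leftarrow\ell+\alpha\ell_\alpha$ and $A\leftarrow A+\alpha$.

Let $\alpha_t$ and $v^t$ be the values of $\alpha$ and $v_\alpha$ in the $t$th accepted trial, and put $A_t=\alpha_1+\dots+\alpha_t$. The stage returns the current $H$, the coefficient part $c^+$ of $x$, and

$$
u^+=\sum_t\lambda_tu(v^t),\qquad s^+=\sum_t\lambda_ts(v^t),\qquad
\lambda_t=\frac{\alpha_tA_t}{\sum_i\alpha_iA_i}.
\tag{5}
$$

Each trial uses two products, one with the coefficient part of $v$ and one with $d$. The tangents for all $\alpha$ then follow by linearity.

Distance from the input of the stage is measured by

$$
E(w)=B(w,u)+\nu D(w,s)+\tfrac12\|\beta-c\|_M^2 .
$$

**Lemma 2.** *Algorithm 1 is well defined, preserves $0\preceq H\preceq M$ and terminates. It accepts at most $92\sqrt\kappa+|J|$ trials, where $J$ is the final set. At all times, with $v=\arg\min\Psi$, every $w\in\mathcal W$ satisfies*

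$$
A\bigl[\Phi_\nu(x)+B\{w,u(v)\}+\nu D\{w,s(v)\}\bigr]+\tfrac74\kappa\nu|J|
\le A\Phi_\nu(w)+128\kappa E(w).
\tag{6}
$$

The proof is in Supplementary Section S1.2.

### 3.3 Bounds over all stages

The full method starts from $c=u=0$, $s=\mathbf 1$ and $H=0$. Stage $k=0,1,\dots$ uses

$$
\nu_k=2^{-k}F(0)/G
$$

and passes its output, including $H$, to the next stage. Let $J_k$ be the final set $J$ of stage $k$. In terms of the input anchors of that stage, define

$$
I_k=\{j:\ s_j^2\|u_j-\widehat u_j\|^2>a\nu_k\}.
$$

This set is used only in the analysis. It contains the groups whose direction is poorly estimated at the current scale.

**Lemma 3.** *The output of stage $k$ satisfies $F(c^+)-F^*\le2^{2-k}F(0)$, and*

$$
\sum_{k\ge0}(|I_k|+|J_k|)\le2600\,G .
$$

**Lemma 4.** *The number of rejected trials over all stages is at most $2G+2\sum_{k\ge0}(|I_k|+|J_k|)$.*

The sum in Lemma 3 runs over infinitely many stages. It is finite because $\sum_j\sqrt{\rho_j}$ ranges over an interval of length $G$, and this is why the term $G$ in Theorem 1 carries no logarithm. The two lemmas are proved in Supplementary Sections S2.1 and S2.2.

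## 4. Discussion

Theorem 1 does not extend to general smooth convex losses. Take singleton groups, $\tau_j=2L$ and $f(\beta)=q(\beta)-2L\mathbf 1^\top\beta$, where $q$ is convex and $L$-smooth with a minimizer within unit distance of $\mathbf 1$. Then $F\ge q$, the two minima agree, and $\kappa=1$. Minimizing such functions requires order $G\log(1/\varepsilon)$ gradients as $\varepsilon\to0$ (Obozov and Gasnikov, 2026, Theorem 2.4).

Our results count products and do not bound running time. The subproblems are convex programs solved exactly, the constants are large, and we report no experiments. When $X$ is stored explicitly, the $G$ vectors $X_ju_j$ can be formed in one pass, and a method such as that of Zhang and Lan (2022) can exploit this stronger access. Inexact subproblems and lower bounds for randomized methods remain to be studied.

---

# Supplementary material

Section S1 treats the lifted objective and a single stage. Section S2 sums the costs of the stages and proves Theorem 1 and Corollary 1. Section S3 proves Theorem 2.

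## S1. Proofs for the lifted objective and one stage

### S1.1 Proof of Lemma 1

The first inequality in (i) follows from $\rho_j\le1$. For the second, let $D_j$ be the $j$th term of $D$ and write $t=\sqrt{\rho_j}$, so that $\chi_j=(t-s_j)(t+s_j)/s_j$. If $t\le2s_j$, then

$$
h(\chi_j)\le\chi_j^2/2\le9(t-s_j)^2/2=9s_jD_j\le9D_j .
$$

If $t>2s_j$, then $t+s_j\le3(t-s_j)$, and hence $h(\chi_j)\le\chi_j\le6D_j$.

For (ii), sum over $j$ the inequality

$$
\rho_j\|u_j-u_j'\|^2\le2\rho_j\|a\beta_j/\rho_j-u_j\|^2+2\rho_j\|a\beta_j/\rho_j-u_j'\|^2 .
$$

For (iii), the KKT conditions of (1) provide $\widehat u_j\in\tau_j\partial\|\widehat\beta_j\|$ such that $\widehat\beta$ minimizes $f(\beta)+R(\beta)+\widehat u^\top\beta$. The minimum value is $F^*$, and $\|\widehat u_j\|\le\tau_j$. The claim follows from

$$
\Phi_0(w)=\{f(\beta)+R(\beta)+\widehat u^\top\beta\}+B(w,\widehat u)
+\sum_j\frac{\rho_j(\tau_j^2-\|\widehat u_j\|^2)}{2a}. \qquad\square
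$$

### S1.2 Proof of Lemma 2

*The subproblems.* The function $B(\cdot,u)+\nu D(\cdot,s)$ differs from $\phi_\nu$ by an affine function. Hence $\Phi_\nu$, and every function minimized in the algorithm, is a multiple of $\phi_\nu$ with coefficient at least one, plus a finite convex function on $\mathbb R^{p+G}$.

Since $\phi_\nu\ge a\|\beta\|^2/2-\nu G$, the lower semicontinuous extension of such a function to $\rho\in[0,1]^G$ attains its minimum. At a point of finite value with $\rho_j=0$ we have $\beta_j=0$, and raising $\rho_j$ lowers the value because $-\sqrt{\rho_j}$ has infinite slope at zero. The minimizer therefore lies in $\mathcal W$. It is unique because (4) is positive for $w\ne v$.

Set $v_0=v$. The points $v_\alpha$, $0\le\alpha\le\bar\alpha$, are bounded. By lower semicontinuity, any limit point as $\alpha\to\alpha'$ minimizes the problem with parameter $\alpha'$. Uniqueness then makes $v_\alpha$ continuous in $\alpha$. After step 1 we have $\chi_j(v_0)<1$ for $j\notin J$, so the intermediate value theorem provides the $\alpha$ in step 2.

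At a rejection, $d^\top(M-H)d>6Q(\delta)\ge0$. The update increases $H$, keeps $M-H\succeq0$ by the Cauchy–Schwarz inequality, and lowers the rank of $M-H$ by one. There are thus finitely many rejections.

*Accepted trials.* An accepted trial with $\alpha=\bar\alpha$ raises $\sqrt A$ by $\bar\alpha/(\bar\alpha+\sqrt A)\ge1/2$. Any other accepted trial ends the stage or is followed by an addition to $J$. The number accepted is therefore at most $2\sqrt{2048\kappa}+|J|+1\le92\sqrt\kappa+|J|$.

*The invariant.* If $\psi$ is differentiable and convex and $\Psi-\psi$ is convex, first-order optimality at $v=\arg\min\Psi$ gives

$$
\Psi(w)-\Psi(v)\ge\psi(w)-\psi(v)-\nabla\psi(v)^\top(w-v).
\tag{S1}
$$

We show that at all times

$$
\min\Psi\ge A\Phi_\nu(x)+\tfrac74\kappa\nu|J|.
\tag{S2}
$$

This holds initially because $P\ge0$. A rejection increases $\Psi$ pointwise and so preserves it.

Adding $j$ to $J$ adds $7\kappa\nu h(\chi_j)$ to $\Psi$. The tangent of $h$ at $\chi_j(v)\ge1$ is $t-1/2$. Applying (S1) to the old $\Psi$ with $\psi=7\kappa\nu h(\chi_j)$ shows that the minimum rises by at least

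$$
7\kappa\nu\min_t\{2h(t)-t+\tfrac12\}=\tfrac74\kappa\nu .
$$

In an accepted trial, both $v$ and $v_\alpha$ have $\chi_j\le1$ for $j\notin J$, and $h$ is quadratic on this range. Thus (S1) and the acceptance test give

$$
\Psi(v_\alpha)-\Psi(v)\ge\tfrac72Q(\delta)\ge\tfrac12\|d\|_M^2 .
$$

Let $x'$ be the new value of $x$. Using (S2), $\ell_\alpha\le f$ and convexity, the new minimum satisfies

$$
\Psi(v_\alpha)+\alpha(\ell_\alpha+\Omega_\nu)(v_\alpha)
\ge(A+\alpha)(\ell_\alpha+\Omega_\nu)(x')+\tfrac12\|d\|_M^2+\tfrac74\kappa\nu|J| .
$$

The point $x'$ differs from the point of tangency by $\alpha\delta/(A+\alpha)$. Since $\alpha^2\le A+\alpha$,

$$
(A+\alpha)(f-\ell_\alpha)(x')=\frac{\alpha^2\|d\|_M^2}{2(A+\alpha)}\le\tfrac12\|d\|_M^2 .
$$

This proves (S2).

Finally, Lemma 1(i), $H\preceq M$ and $\kappa\ge1$ give

$$
P\le(1+7\kappa)B+(1+126\kappa)\nu D+\tfrac72\|\beta-c\|_M^2\le128\kappa E .
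$$

Hence $\Psi\le A\Phi_\nu+128\kappa E$. Combining this with (S2), (4) and (S1) for $\psi=A\phi_\nu$ gives (6). $\square$

## S2. Proofs of the upper bounds

### S2.1 Proof of Lemma 3

*A telescoping sum.* Let $\mu(\nu)=\inf\Phi_\nu$. This function is concave, and $F^*-\nu G\le\mu(\nu)\le\mu(0)=F^*$. For $k\ge-1$, with $\nu_{-1}=2\nu_0$, define

$$
\Delta_k(w)=\Phi_{\nu_k}(w)-\mu(\nu_k),\qquad
\eta_k=2\mu(\nu_{k+1})-\mu(\nu_k)-F^* .
$$

Both are nonnegative, the second by concavity. The numbers $\gamma_k=\{F^*-\mu(\nu_k)\}/\nu_k$ lie in $[0,G]$, and $\eta_k/\nu_k=\gamma_k-\gamma_{k+1}$. Therefore

$$
\sum_{k\ge-1}\eta_k/\nu_k\le G .
\tag{S3}
$$

Since $\Phi_\nu$ is affine in $\nu$, we also have

$$
\Delta_k(w)+\{\Phi_0(w)-F^*\}=2\Delta_{k+1}(w)+\eta_k ,
\tag{S4}
$$

and both terms on the left are nonnegative.

Put $e_0=F(0)$ and $e_{k+1}=e_k/4+\eta_k/2$. Then $e_0/\nu_0=G$ and $e_{k+1}/\nu_{k+1}=e_k/(2\nu_k)+\eta_k/\nu_k$. By (S3),

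$$
e_k/\nu_k\le2G,\qquad \sum_{k\ge0}e_k/\nu_k\le4G .
\tag{S5}
$$

*The induction.* Let $E_k$ be the function $E$ of stage $k$. We claim that

$$
E_k(w)\le8\{\Delta_k(w)+e_k\}\qquad(w\in\mathcal W).
\tag{S6}
$$

For $k=0$, use $\|\beta\|_M^2/2\le2f(\beta)+2F(0)$, $\nu_0D(w,\mathbf 1)\le F(0)/2$ and $f(\beta)+B(w,0)\le\Phi_0(w)$. These give $E_0\le2\Phi_0+\tfrac52F(0)$. Also $\Phi_0\le\Delta_0+\mu(\nu_0)+\nu_0G\le\Delta_0+2F(0)$, so (S6) holds.

Suppose that (S6) holds at stage $k$, and let $x$ and $A\ge2048\kappa$ be the final values in that stage. Applying (6) at the minimizer of $\Phi_{\nu_k}$ gives

$$
\Delta_k(x)\le e_k/2,\qquad |J_k|\le586\,e_k/\nu_k .
\tag{S7}
$$

Applying (6) just after the $t$th accepted trial gives

$$
B\{w,u(v^t)\}+\nu_kD\{w,s(v^t)\}\le\Delta_k(w)+\frac{1024\kappa}{A_t}\{\Delta_k(w)+e_k\}.
$$

Since $A_t^2-A_{t-1}^2\le2\alpha_tA_t$, we have $\sum_t\alpha_tA_t\ge A^2/2$. The weights in (5) therefore satisfy

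$$
\lambda_t\le2\alpha_t/A,\qquad \sum_t\lambda_t/A_t\le2/A .
\tag{S8}
$$

Averaging with these weights and using convexity in the anchors yields

$$
B(w,u^+)+\nu_kD(w,s^+)\le2\Delta_k(w)+e_k .
\tag{S9}
$$

Let $\beta^\circ$ be the coefficient part of the minimizer of $\Phi_{\nu_k}$. As in (S1), $\Delta_k(w)\ge\|\beta-\beta^\circ\|_M^2/2$. Hence

$$
\tfrac12\|\beta-c^+\|_M^2\le2\Delta_k(w)+2\Delta_k(x)\le2\Delta_k(w)+e_k .
$$

Adding this to (S9) and using (S4), we obtain

$$
E_{k+1}\le4\Delta_k+2e_k\le8\Delta_{k+1}+4\eta_k+2e_k=8(\Delta_{k+1}+e_{k+1}).
$$

This proves (S6) for every $k$.

*The error.* By (S4) with index $k-1$, followed by (S7), (S3) and (S5),

$$
F(c^+)-F^*\le\Phi_0(x)-F^*\le e_k+\eta_{k-1}\le4G\nu_k=2^{2-k}F(0).
\tag{S10}
$$

*The sets.* Let $\rho$ be the second component of $x=\sum_t\alpha_tv^t/A$. Jensen's inequality and (S8) give $(s_j^+)^2\le2\rho_j$. By (S9) and (S7), $B(x,u^+)\le2e_k$. By Lemma 1(iii) and (S10), $B(x,\widehat u)\le e_k+\eta_{k-1}$. Lemma 1(ii) now gives

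$$
\sum_j(s_j^+)^2\|u_j^+-\widehat u_j\|^2\le8a(3e_k+\eta_{k-1}),
$$

so that

$$
|I_{k+1}|\le48\,e_k/\nu_k+32\,\eta_{k-1}/\nu_{k-1}.
$$

Together with $|I_0|\le G$, (S3) and (S5), this gives $\sum_k|I_k|\le225G$. Equations (S7) and (S5) give $\sum_k|J_k|\le2344G$. $\square$

### S2.2 Proof of Lemma 4

Throughout the method, $H=M^{1/2}\Pi M^{1/2}$ for an orthogonal projection $\Pi$, initially zero. Indeed, the update in step 3 adds $\zeta\zeta^\top/\|\zeta\|^2$ to $\Pi$, where $\zeta=(I-\Pi)M^{1/2}d$. The unit vectors $\zeta/\|\zeta\|$ from all rejections in all stages are therefore orthonormal.

Let $[u]_j\in\mathbb R^p$ agree with $u$ on group $j$ and vanish elsewhere. With $u,s$ the input anchors of stage $k$, define

$$
\begin{aligned}
Y&=\operatorname{span}\{M^{1/2}[\widehat u]_j:1\le j\le G\},\\
Y_k&=Y+\operatorname{span}\{M^{1/2}[u]_j:j\in I_k\cup J_k\}.
\end{aligned}
$$

Consider a rejected displacement $\delta=(d,r)$ in stage $k$, and put

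$$
d'=\sum_{j\notin I_k\cup J_k}\frac{r_j}{a}[u-\widehat u]_j .
$$

Since $d=T_u\delta+\sum_jr_j[u]_j/a$, we have $M^{1/2}(d-T_u\delta-d')\in Y_k$. The current set $J$ is contained in $J_k$, so the definition of $I_k$ gives

$$
L\|d'\|^2\le\kappa\nu_k\sum_{j\notin J}r_j^2/s_j^2 .
$$

Using $\|\Pi M^{1/2}d\|=\|d\|_H$, we obtain

$$
\operatorname{dist}(\zeta,Y_k)^2\le\bigl(\|d\|_H+\sqrt L\|T_u\delta\|+\sqrt L\|d'\|\bigr)^2\le3Q(\delta).
$$

On the other hand, $\|\zeta\|^2=\|d\|_M^2-\|d\|_H^2>6Q(\delta)$. The projection of $\zeta/\|\zeta\|$ onto $Y_k$ thus has squared norm at least $1/2$.

Split this squared norm into its parts on $Y$ and on $Y_k\cap Y^\perp$. By orthonormality, the parts on $Y$ sum to at most $\dim Y\le G$ over the whole run. The other parts sum to at most $|I_k|+|J_k|$ over stage $k$. The stated bound follows. $\square$

### S2.3 Proof of Theorem 1

Run stages $0,\dots,K$ with $K=\lceil\log_2(4/\varepsilon)\rceil$, and return the last centre. Lemma 3 gives the required accuracy. By Lemmas 2–4, the number of trials is at most

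$$
92\sqrt\kappa\,(K+1)+2G+3\sum_k(|I_k|+|J_k|)=O\{G+\sqrt\kappa\log(1/\varepsilon)\}.
$$

Each trial uses two products. $\square$

### S2.4 Proof of Corollary 1

Let $\beta^+$ be the proximal-gradient step for (1) from $\beta$, with step size $1/L$. Its optimality condition gives

$$
g=(LI-M)(\beta-\beta^+)\in\partial F(\beta^+),\qquad
F(\beta^+)\le F(\beta)-\tfrac L2\|\beta-\beta^+\|^2 .
$$

Thus $\|g\|^2\le2L\{F(\beta)-F^*\}$. If $\beta$ has relative accuracy $\varepsilon=\xi^2/(2\kappa_0)$, then $(\beta^+,g)$ satisfies (3). Computing and checking this pair takes two products.

Put $\Lambda=\log(2/\varepsilon)$ and $\kappa^{(i)}=4^i\max\{1,(G/\Lambda)^2\}$. For $i=0,1,\dots$, run the method with $a=L/\kappa^{(i)}$, abandoning the run if it exceeds the bound of Theorem 1. Stop as soon as the check succeeds. Run $i$ costs $O(\sqrt{\kappa^{(i)}}\Lambda)$ products, and it succeeds if $\kappa^{(i)}\ge\kappa$. The geometric sum of these costs is $O(G+\sqrt\kappa\Lambda)$. $\square$

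## S3. Proof of Theorem 2

### S3.1 The upper bound

After $t$ products, FISTA started at zero has error at most $2L\|\widehat\beta\|^2/(t+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). Since $a\|\widehat\beta\|^2\le\sum_j\tau_j\|\widehat\beta_j\|\le F(0)$, it needs $O(\sqrt{\kappa/\varepsilon})$ products. Use FISTA when $\sqrt{\kappa/\varepsilon}\le G$, and Theorem 1 otherwise.

### S3.2 A hidden tridiagonal matrix

Both lower bounds use the classical tridiagonal construction and resisting oracle (Nemirovsky and Yudin, 1983; Nesterov, 2004). Take $R=0$. Fix a deterministic method that guarantees accuracy $\varepsilon$ with $k-1$ products, and count its output as the $k$th query.

Any $M\succ0$ and $z\ne0$ arise from $n=p$, $X=\sqrt nM^{1/2}$ and $y=\sqrt nM^{-1/2}z$. For these data,

$$
F(0)=\tfrac12z^\top M^{-1}z,\qquad F(\beta)-F^*\ge\tfrac12\|\beta-\widehat\beta\|_M^2 .
\tag{S11}
$$

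For $\theta>0$, let $q=e^{-\theta}$ and $\sigma=q+q^{-1}-2\ge\theta^2$. Choose $m\ge2k$ with $q^{2m}\le1/2$. Let $C-\sigma I$ be the $m\times m$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(1,2,\dots,2,2-q)$. Diagonal dominance gives $\sigma I\preceq C\preceq(4+\sigma)I$.

Let $b$ be the unit vector proportional to $(q,q^2,\dots,q^m)^\top$. Only the first entry of $Cb$ is nonzero, and

$$
b^\top Cb=\frac{\sigma(1+q)}{1-q^{2m}}\le4\sigma,\qquad
\sum_{i>k}b_i^2=\frac{q^{2k}-q^{2m}}{1-q^{2m}}\ge\frac{q^{2k}}2 .
\tag{S12}
$$

We use matrices $M=VC'V^\top+a(I-VV^\top)$, where $C'$ is tridiagonal and $V$ has orthonormal columns $v_1,\dots,v_m$. Fix $v_1$ in advance. After query $t\le k$, choose $v_{t+1}$ orthogonal to the earlier columns and to the first $t$ queries. Choose the remaining columns orthogonal to the earlier columns and to all queries.

Because $C'$ is tridiagonal, the answer to query $t$ depends only on $v_1,\dots,v_{t+1}$. In both instances below, the initial data depend only on $v_1$. All answers are therefore consistent with the final $M$, and the output is orthogonal to $v_{k+1},\dots,v_m$.

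### S3.3 One active group

Let the first group have size $m+k$ and contain the support of every column of $V$. Take

$$
\sigma=12/\kappa,\qquad C'=\tfrac L8C-aI,\qquad z=\tfrac L8VCb,\qquad \tau_j=a .
$$

Then $(a/2)I\preceq C'\preceq LI$. The unit vector $\widehat\beta=Vb$ satisfies $(M+aI)\widehat\beta=z$, so it minimizes $F$ and has root $a$. By (S11) and (S12),

$$
2F(0)=b^\top(C'+aI)b+a+a^2b^\top(C')^{-1}b\le9a,
$$

while the output has error at least $aq^{2k}/8$. Since $2\theta\le2\sqrt{12/\kappa}\le7/\sqrt\kappa$, accuracy $\varepsilon$ requires

$$
k\ge\frac{\sqrt\kappa}{7}\log\frac1{36\varepsilon}.
\tag{S13}
$$

### S3.4 Many active groups

Suppose that $k\le G/6$, and let all groups be singletons. Take $\theta=1/k$, $m=2k$, $C'=LC/6$ and $r=\sqrt G/8$. Since $\sigma\le2$, we have $M\preceq LI$. We choose $V$ so that

$$
V^\top\mathbf 1=0,\qquad \|rVb\|_\infty\le1/2,
\tag{S14}
$$

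by freezing large coordinates, in the manner of Beck and Fiala (1981).

Before $v_i$ is chosen, the partial sum $r\sum_{l<i}b_lv_l$ has norm at most $r$. At most $G/4$ of its coordinates therefore exceed $1/4$ in absolute value. Require $v_i$ to vanish on these coordinates and to be orthogonal to $\mathbf 1$, in addition to the conditions of Section S3.2. The admissible subspace has dimension at least $G-G/4-3k\ge G/4$.

An extreme point of the intersection of this subspace with $[-1,1]^G$ has at least $G/4$ coordinates equal to $\pm1$. Normalizing it gives $v_i$ with $\|v_i\|_\infty\le2/\sqrt G$. Each unfrozen coordinate of the partial sum then changes by at most $1/4$, which proves (S14).

Now set

$$
\widehat\beta=\mathbf 1+rVb,\qquad \tau_j=\tfrac32a,\qquad
z=M\widehat\beta+\tfrac32a\mathbf 1=\tfrac52a\mathbf 1+rVC'b .
$$

All coordinates of $\widehat\beta$ lie in $[1/2,3/2]$. Hence it satisfies the KKT conditions, and every root is at least $a$. By (S11) and (S12), the output $\beta$ satisfies

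$$
F(\beta)-F^*\ge\frac{L\sigma G}{1536\,e^2},\qquad
2F(0)\le\frac{25}4aG+\frac{L\sigma G}{96}.
$$

Since $\sigma\ge k^{-2}$, the relative error is at least $c_0\min\{1,\kappa/k^2\}$ for an absolute $c_0>0$. For $\varepsilon<c_0$, we conclude that

$$
k\ge\min\{G/6,\sqrt{c_0\kappa/\varepsilon}\}.
\tag{S15}
$$

If $\varepsilon_0$ is small enough, (S13) gives $k\ge2$, so the method uses at least $k/2$ products. Averaging (S13) and (S15) gives the lower bound of Theorem 2. $\square$
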